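# On the Beck–Teboulle Attainment Condition for a Ratio of Two Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a ratio of two quadratic functions over a nonempty set given by quadratic inequalities, where the homogenized denominator is positive definite. Beck and Teboulle proved that the minimum is attained, and can be read off from a homogenized problem, if forcing the homogenizing variable to vanish strictly increases the value of that problem. We prove their theorem by one substitution and the elimination of one scalar variable. The same computation gives the exact value of the homogenized problem and shortens a modeling application.

## 1. Introduction

This note concerns the problem

$$
\text{(QCRQ)}\qquad \inf_{\mathbf x\in\mathbb R^n}\left\{\frac{f_1(\mathbf x)}{f_2(\mathbf x)} : g_i(\mathbf x)\le 0,\ i=1,\dots,m\right\},
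$$

in which all functions are quadratic, the constraints are consistent, and the homogenization of $f_2$ is positive definite. The feasible set may be unbounded, and a minimizer need not exist. The main theorem of Beck and Teboulle [2, Theorem 3.2] compares two homogeneous quadratic problems, (H) and (H₀). If the first has a strictly smaller value than the second, then every solution of (H) yields a solution of (QCRQ).

Our proof starts from (H). The hypothesis allows us to discard the points at which the homogenizing variable vanishes, and eliminating that variable from what remains gives (QCRQ) itself. No equivalence lemma or pair of opposite inequalities between optimal values is needed. The earlier proofs are already elementary and use the same classical scaling, so the gain is a modest one: we remove steps and claim no new technique.

Section 2 reviews the earlier proofs and fixes the setting. Section 3 proves the full theorem and computes the value of (H). In Section 4 we recover the eigenvalue condition of [2] and its result on how the description of two-sided linear constraints affects the hypothesis. None of our proofs relies on a result from the references.

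**Notation.** Boldface letters stand for vectors (lowercase) and matrices (uppercase). We write $\operatorname{val}(\mathrm P)$ for the infimum of a problem (P), with $\operatorname{val}(\mathrm P)=+\infty$ if (P) is infeasible. For symmetric $\mathbf A$ and positive definite $\mathbf B$ (written $\mathbf B\succ\mathbf 0$), we put $\lambda_{\min}(\mathbf A,\mathbf B)=\min\{\mathbf w^T\mathbf A\mathbf w:\mathbf w^T\mathbf B\mathbf w=1\}$.

## 2. Background, Problem Formulation and Examples

### 2.1. Background

Attainment conditions for quadratic ratios arose in total least squares [4] and were extended to possibly degenerate ellipsoidal constraints in [1]. For a single one-sided or two-sided constraint, the problem was later studied through the S-lemma in [6].

For arbitrarily many constraints, the proof in [2] passes from (QCRQ) to a homogeneous fractional problem and then enlarges its feasible set. A four-part lemma shows that the enlarged problem is equivalent to (H). A minimizer of (H) is then carried back along this chain.

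The shortest earlier argument known to us comes from the work of Guo, Wang and Zhou on general rational functions [5, Theorems 2.3(c) and 2.7(a)]. They rescale feasible points to obtain one inequality between the original and homogenized values. They derive the opposite inequality from a minimizer with nonzero homogenizing coordinate, and then transfer minimizers using the equality of the values. Below, a single elimination replaces these three steps.

The substitution we use is of Charnes–Cooper type [3, 7] and appears in both [2] and [5]. Our opening observations, that (H) has minimizers and that their last coordinate is nonzero, are from [2]. Finally, with $y=s^2$, problem (3) below is the reformulation listed in [5, (4)] as an alternative to homogenization. The point of our proof is that this problem is exactly the part of (H) where $s\neq0$.

### 2.2. Problem Formulation

To a quadratic function $f(\mathbf x)=\mathbf x^T\mathbf A\mathbf x+2\mathbf b^T\mathbf x+c$, with $\mathbf A$ symmetric, we attach

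$$
\mathcal M(f)=\begin{pmatrix}\mathbf A&\mathbf b\\ \mathbf b^T&c\end{pmatrix},\qquad
f^H(\mathbf z,s)=\mathbf z^T\mathbf A\mathbf z+2s\,\mathbf b^T\mathbf z+cs^2 .
$$

Thus $f^H$ is the quadratic form with matrix $\mathcal M(f)$, and

$$
f^H(s\mathbf x,s)=s^2f(\mathbf x).\tag{1}
$$

Let $f_1,f_2,g_1,\dots,g_m$ be quadratic functions on $\mathbb R^n$, and let $X=\{\mathbf x:g_i(\mathbf x)\le0,\ i=1,\dots,m\}$. Our assumptions are those of [2]:

(i) $X\neq\emptyset$;

(ii) $\mathcal M(f_2)\succ\mathbf 0$, so that in particular $f_2(\mathbf x)=f_2^H(\mathbf x,1)>0$ for all $\mathbf x$.

No convexity is required of $f_1$ or of the $g_i$. The homogenized problem is

$$
\text{(H)}\qquad \min_{\mathbf z\in\mathbb R^n,\ s\in\mathbb R}\left\{f_1^H(\mathbf z,s): f_2^H(\mathbf z,s)=1,\ \ g_i^H(\mathbf z,s)\le0,\ i=1,\dots,m\right\},
$$

and (H₀) denotes (H) with the additional constraint $s=0$.

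### 2.3. Examples

Take $n=1$, no constraints, and $f_2(x)=x^2+1$, so that (H) is posed on the unit circle.

1. If $f_1(x)=x^2$, then $\operatorname{val}(\mathrm H)=0<1=\operatorname{val}(\mathrm H_0)$. The solutions $(z,s)=(0,\pm1)$ of (H) give the minimizer $x=z/s=0$.
2. If $f_1(x)=1$, then both values are $0$ and the ratio has no minimizer. Hence the strict inequality cannot be dropped from the theorem.
3. If $f_1=f_2$, then both values are $1$ and every point is a minimizer. Hence the strict inequality is not necessary for attainment.

## 3. Elimination and Attainment of an Optimal Solution

### 3.1. The Attainment Theorem

The following statement is [2, Theorem 3.2], together with the fact that every minimizer of (QCRQ) arises from (H).

**Theorem 3.1.** *Assume (i), (ii) and*

$$
\operatorname{val}(\mathrm H)<\operatorname{val}(\mathrm H_0).\tag{2}
$$

*Then (H) has optimal solutions, each optimal solution $(\mathbf z^*,s^*)$ satisfies $s^*\ne0$, and the resulting vectors $\mathbf z^*/s^*$ are exactly the optimal solutions of (QCRQ). In particular, (QCRQ) attains its infimum.*

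**Proof.** The feasible set of (H) is compact by (ii) and nonempty by (2), so (H) has minimizers. By (2), none of them has $s=0$. We may therefore restrict (H) to $s\ne0$, where $\mathbf z=s\mathbf x$ is an invertible change of variables. By (1), the problem becomes

$$
\min_{\mathbf x,\ s\neq0}\left\{s^2f_1(\mathbf x):\ s^2f_2(\mathbf x)=1,\ \mathbf x\in X\right\}.\tag{3}
$$

Since $f_2>0$, the equation places no restriction on $\mathbf x$ and only sets $s^2=1/f_2(\mathbf x)$. Substituting this into the objective gives (QCRQ). □

**Remark 3.2.** Assumption (ii) was used only to produce a minimizer of (H) and to make $f_2$ positive on $X$. Under (2), the conclusion therefore holds whenever these two facts are known, even if $\mathcal M(f_2)$ is indefinite.

### 3.2. The Value of the Homogenized Problem

The elimination also shows what condition (2) means for the original ratio.

**Corollary 3.3.** *Under (i) and (ii),*

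$$
\operatorname{val}(\mathrm H)=\min\{\operatorname{val}(\mathrm{QCRQ}),\ \operatorname{val}(\mathrm H_0)\}.\tag{4}
$$

*Consequently, (2) holds if and only if*

$$
\frac{f_1(\bar{\mathbf x})}{f_2(\bar{\mathbf x})}<\operatorname{val}(\mathrm H_0)\quad\text{for some }\bar{\mathbf x}\in X.\tag{5}
$$

**Proof.** Whether or not (2) holds, the part of (H) with $s\ne0$ is (3), whose infimum is $\operatorname{val}(\mathrm{QCRQ})$. The remaining part is (H₀), which proves (4). Hence (2) is equivalent to $\operatorname{val}(\mathrm{QCRQ})<\operatorname{val}(\mathrm H_0)$, and this is (5). □

## 4. An Explicit Condition and a Modeling Application

### 4.1. An Eigenvalue Condition

For completeness we derive the explicit criterion of [2, Theorem 3.6], by a condensed form of the argument given there. Suppose that

$$
X=\{\mathbf x:\ \ell_i\le\|\mathbf L_i\mathbf x\|^2\le u_i,\ i=1,\dots,p\},\qquad 0\le \ell_i\le u_i<\infty,\tag{6}
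$$

and fix $\mathbf x_0\in X$. Put $V=\bigcap_i\operatorname{Null}(\mathbf L_i)$. If $V=\{\mathbf 0\}$, then (H₀) is infeasible and (5) holds automatically. Otherwise, let the columns of $\mathbf F$ form a basis of $V$, let $\mathbf A_j$ be the matrix of the quadratic part of $f_j$, and set

$$
\mathbf T=\begin{pmatrix}\mathbf F&\mathbf x_0\\ \mathbf 0&1\end{pmatrix},\qquad \mathbf M_j=\mathbf T^T\mathcal M(f_j)\mathbf T,\quad j=1,2 .
$$

Both $\mathbf F$ and $\mathbf T$ have full column rank, so (ii) gives $\mathbf F^T\mathbf A_2\mathbf F\succ\mathbf 0$ and $\mathbf M_2\succ\mathbf 0$.

**Theorem 4.1.** *Assume (i) and (ii), with $X$ given by (6) and $V\ne\{\mathbf 0\}$. If*

$$
\lambda_{\min}(\mathbf M_1,\mathbf M_2)<\lambda_{\min}(\mathbf F^T\mathbf A_1\mathbf F,\ \mathbf F^T\mathbf A_2\mathbf F),\tag{7}
$$

*then (2) holds and (QCRQ) attains its infimum.*

**Proof.** The inequality constraints of (H) are $\ell_is^2\le\|\mathbf L_i\mathbf z\|^2\le u_is^2$. For $s=0$ they say that $\mathbf z\in V$, so the right side of (7) equals $\operatorname{val}(\mathrm H_0)$. They hold at every point $(\mathbf F\mathbf w+s\mathbf x_0,s)$ of the range of $\mathbf T$, so the left side of (7) is at least $\operatorname{val}(\mathrm H)$. Thus (2) holds, and Theorem 3.1 applies. □

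### 4.2. Two-Sided Linear Constraints

A constraint $\ell\le\mathbf a^T\mathbf x\le u$, with $\ell<u$, can be entered as two linear inequalities or as the single quadratic inequality $(\mathbf a^T\mathbf x-\ell)(\mathbf a^T\mathbf x-u)\le0$. Both choices give the same set $X$, but the homogenized problems may differ. With Corollary 3.3, the next result [2, Theorem 4.4] requires only a comparison of the two versions of (H₀).

**Theorem 4.2.** *Assume (i) and (ii), and keep all other constraints fixed. If (2) holds for the linear description, then it holds for the quadratic description.*

**Proof.** At $s=0$, the homogenized linear inequalities read $0\le0$, while the homogenized quadratic inequality reads $(\mathbf a^T\mathbf z)^2\le0$. Passing to the quadratic description therefore cannot decrease $\operatorname{val}(\mathrm H_0)$. Since $X$ and $f_1/f_2$ are unchanged, (5) is preserved. □

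**Remark 4.3.** The proof in [2] states that the feasible set of (H) for the linear description lies inside the one for the quadratic description. This inclusion can fail at points with $s=0$ and $\mathbf a^T\mathbf z\ne0$. The theorem is unaffected, and the proof above does not use the inclusion.
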